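# On Electricity Market Equilibria with Storage: A Short Proof of the Uniqueness of Generation and Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Grübel et al. (2020) on perfectly competitive electricity markets with linear production costs and several storage operators. It states that demand, generation, and the total net discharge of each period are unique. Its main hypotheses are strictly decreasing inverse demand, positive prices, and the absence of certain ties between costs and storage efficiencies. We give a short proof that uses no optimality conditions or dual variables. The variables in which two solutions differ define a graph, and the theorem follows from one perturbation along a path and one swap on a connected component. The proof also shows that two further hypotheses of the original theorem can be dropped: positive total demand, and empty storages at both ends of the horizon.

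*2020 Mathematics Subject Classification.* 90C25, 90C35, 91B24.

*Key words and phrases.* Electricity markets, Energy storage, Uniqueness of equilibria, Flows with gains.

## 1. Introduction

Models of investment or regulation in the power sector often contain a spot market as their lowest level. Their conclusions are hard to interpret unless the data determine the outcome of this market. Without storage, strictly decreasing inverse demand and distinct production costs suffice. With storage, producers of different periods compete with each other, and electricity may pass through several lossy devices before it is consumed. Two producers can then be tied although their costs differ. Grübel et al. (2020, Theorem 3.11) prove that demand and generation are unique if such ties are excluded and four further assumptions hold. (Statement numbers for that paper refer to its preprint of July 25, 2019.)

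The contribution of this note is a simpler proof of their theorem. Given two solutions, we take the equations of the model as vertices and join two of them if they share a variable in which the solutions differ. We then make two observations. First, a connected component cannot contain two differing generation variables, because a path between them would exhibit an excluded tie. Second, it cannot contain just one with nonzero cost, because swapping the two solutions on this component would improve one of them. Prices are needed only to handle a producer with zero cost. Two of the five original assumptions are never used.

Let us compare this with earlier work. The only previous proof that we know is the original one. It starts from the Karush–Kuhn–Tucker systems of the agents. It then uses a theorem of Mangasarian (1988) for the demands, extends a lemma of Grimm et al. (2017) to obtain solutions with the same binding constraints, and proves that prices are unique. Periods with and without a marginal producer are treated separately. In the former case, a difference in generation is followed through the profits and time blocks of one storage operator after another. None of these intermediate results is needed here. We do retain two ideas of that proof: our path corresponds to its chain of profit-neutral shifts, and our swap is related to its interchangeable storage operations.

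The tools we use are classical. Sending flow along a path and multiplying the gains of its edges is the basic operation in generalized networks; see Dantzig (1963), Ahuja et al. (1993, Chapter 15), and Felsner and Knauer (2011). Quelhas et al. (2007) model multi-period energy systems as such networks. Related arguments, which split a transport network into zones and exclude ties between the producers of a zone, are used in the uniqueness results of Grimm et al. (2017) and Krebs and Schmidt (2018). Our proofs do not rely on any result from these sources.

Section 2 states the model. Section 3 contains the assumptions and the proof, and Section 4 concludes.

## 2. The Market Model with Storages

We use the model of Grübel et al. (2020) with time-dependent production costs, as in their uniqueness theorem. There are finite sets $I$ of consumers, $J$ of producers, and $K$ of storage operators, who trade in the periods $T=\{0,\dots,t^e\}$. Table 1 lists the remaining notation.

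**Table 1.** Data (first five rows) and variables (last three rows).

| Symbol | Meaning |
|---|---|
| $p_{t,i}\colon\mathbb R_{\ge0}\to\mathbb R$ | Inverse demand function |
| $c_{t,j}\in\mathbb R$, $\bar y_j\ge0$ | Unit production cost, generation capacity |
| $e_k\in(0,1)$ | Storage efficiency |
| $\bar s_k,\bar\ell_k>0$ | Rate limit, storage capacity |
| $\ell_{-1,k}\ge0$ | Initial state of charge |
| $y_{t,j}$, $d_{t,i}$ | Generation, demand |
| $s^{\mathrm c}_{t,k}$, $s^{\mathrm d}_{t,k}$ | Charging, discharging |
| $\ell_{t,k}$ | State of charge after period $t$ |

With $z=(y,d,s^{\mathrm c},s^{\mathrm d},\ell)$, the welfare maximization problem is

$$\max_z\quad W(z):=\sum_{t\in T}\sum_{i\in I}\int_0^{d_{t,i}}p_{t,i}(x)\,\mathrm dx-\sum_{t\in T}\sum_{j\in J}c_{t,j}y_{t,j}\tag{1a}$$

subject to the following constraints for all $t\in T$, $i\in I$, $j\in J$, and $k\in K$:

$$\sum_{j\in J}y_{t,j}+\sum_{k\in K}\bigl(s^{\mathrm d}_{t,k}-s^{\mathrm c}_{t,k}\bigr)-\sum_{i\in I}d_{t,i}=0,\tag{1b}$$

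$$\ell_{t-1,k}+e_ks^{\mathrm c}_{t,k}-s^{\mathrm d}_{t,k}-\ell_{t,k}=0,\tag{1c}$$

$$y_{t,j}\in[0,\bar y_j],\quad d_{t,i}\ge0,\quad s^{\mathrm c}_{t,k},s^{\mathrm d}_{t,k}\in[0,\bar s_k],\quad \ell_{t,k}\in[0,\bar\ell_k].\tag{1d}$$

**Assumption 1.** *Each $p_{t,i}$ is continuously differentiable and strictly decreasing.*

A *solution* is a maximizer of Problem (1). The feasible set is compact because (1b) bounds the demands, so a solution exists whenever the problem is feasible.

At prices $\pi=(\pi_t)_{t\in T}$, the payoffs of producer $j$, consumer $i$, and storage operator $k$ are

$$\sum_{t\in T}(\pi_t-c_{t,j})y_{t,j},\qquad \sum_{t\in T}\int_0^{d_{t,i}}\bigl(p_{t,i}(x)-\pi_t\bigr)\,\mathrm dx,\qquad \sum_{t\in T}\pi_t\bigl(s^{\mathrm d}_{t,k}-s^{\mathrm c}_{t,k}\bigr).$$

A pair $(\pi,z)$ is an *equilibrium* if $z$ is feasible and every agent maximizes its payoff subject to its own constraints in (1c) and (1d). All we need about equilibria is the following form of the standard welfare theorem.

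**Lemma 2.1.** *Let $(\pi,z')$ be an equilibrium. Then $z'$ is a solution, and $(\pi,z)$ is an equilibrium for every solution $z$.*

*Proof.* At any feasible point $z$, the payments cancel by (1b), so the payoffs add up to $W(z)$. No agent has a larger payoff at $z$ than at $z'$. Hence $W(z)\le W(z')$, and equality forces every agent to attain its maximum at $z$ as well. □

## 3. Uniqueness of Generation and Demand

We list the remaining hypotheses of the original theorem with their original numbers.

**Assumption 2.** *Every storage $k$ satisfies $\ell_{-1,k}=\ell_{t^e,k}=0$.*

We will not use this assumption. If $\ell_{t^e,k}=0$ is imposed as a constraint, it replaces an interval in (1d) by $[0,0]$, which affects none of our arguments.

**Assumption 3.** *There is an equilibrium whose prices $\pi_t$, $t\in T$, are all positive.*

**Assumption 4.** *For distinct pairs $(t,j),(t',j')\in T\times J$, integers $0\le m\le m'\le|T|-1$, and any $k_1,\dots,k_{m'}\in K$, we have*

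$$c_{t,j}\prod_{r=1}^{m}e_{k_r}\ne c_{t',j'}\prod_{r=m+1}^{m'}e_{k_r}.$$

The cases $m'=0$ and $m'\ge1$ are parts (i) and (ii) of the original assumption. Equivalently, $c_{t,j}\neq g\,c_{t',j'}$ whenever $g$ is a product of at most $|T|-1$ factors of the form $e_k$ or $1/e_k$. This includes the empty product $g=1$.

**Assumption 5.** *In each period $t$, we have $\sum_{i\in I}d_{t,i}>0$.*

We will not use this assumption either. In contrast, Assumption 3 cannot simply be deleted, since a storage can waste electricity that costs nothing.

**Example 3.1.** Take one period and one agent of each type, with $p(d)=1-d$, $c=0$, $\bar y=2$, $e=1/2$, $\bar s=\bar\ell=1$, and $\ell_{-1}=\ell_0=0$. For every $a\in[0,1]$, the point given by $d=1$, $s^{\mathrm c}=a$, $s^{\mathrm d}=a/2$, and $y=1+a/2$ attains the maximal welfare $1/2$. Thus generation is not unique. The price is zero, and all assumptions except Assumption 3 hold.

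We now turn to the proof. Fix two solutions $z$ and $\tilde z$, with optimal value $W^*$, and let $\hat z=(z+\tilde z)/2$. Call a variable *free* if it takes different values in $z$ and $\tilde z$. At $\hat z$, every free variable lies strictly between its bounds.

**Lemma 3.2.** *Under Assumption 1, no demand variable is free, and $\hat z$ is a solution.*

*Proof.* The point $\hat z$ is feasible, and $W$ is a strictly concave function of $d$ plus a linear function of $y$. Thus $d\ne\tilde d$ would give $W(\hat z)>W^*$. Hence $d=\tilde d$ and $W(\hat z)=W^*$. □

Let $G$ be the undirected multigraph with a *market vertex* $t$ for each equation (1b) and a *storage vertex* $(t,k)$ for each equation (1c). Each free variable that occurs in two equations is an edge between them. Table 2 shows the possible edges. Every variable not listed there occurs in only one equation.

**Table 2.** The variables that occur in two equations.

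| Variable | First equation | Coefficient | Second equation | Coefficient |
|---|---|---|---|---|
| $s^{\mathrm c}_{t,k}$ | $t$ | $-1$ | $(t,k)$ | $e_k$ |
| $s^{\mathrm d}_{t,k}$ | $(t,k)$ | $-1$ | $t$ | $1$ |
| $\ell_{t,k}$, $t<t^e$ | $(t,k)$ | $-1$ | $(t+1,k)$ | $1$ |

**Lemma 3.3.** *Under Assumptions 1 and 4, the equations of a connected component of $G$ contain at most one free generation variable.*

*Proof.* Suppose they contain two, $y_{t,j}$ and $y_{t',j'}$. Choose a simple path from $t$ to $t'$, of length zero if $t=t'$.

Starting at $\hat z$, add $\varepsilon\in\mathbb R$ to $y_{t,j}$. This creates a surplus $\varepsilon$ on the left-hand side of equation $t$. A surplus at one end of an edge can be moved to the other end by adjusting the variable of that edge. By Table 2, a charging edge multiplies the surplus by $e_k$ when it is traversed into storage $k$, and by $1/e_k$ in the opposite direction. All other edges leave the amount unchanged. Move the surplus along the path to $t'$, where it arrives as $g\varepsilon$, with $g$ the product of these factors. Remove it by subtracting $g\varepsilon$ from $y_{t',j'}$.

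All equations now hold again. Only free variables have changed, each by a fixed multiple of $\varepsilon$. So the new point is feasible for all sufficiently small $\varepsilon$ of either sign. Its welfare is $W^*+\varepsilon(g\,c_{t',j'}-c_{t,j})$, and therefore

$$c_{t,j}=g\,c_{t',j'}.\tag{2}$$

The market vertices cut the path into at most $|T|-1$ pieces. Each piece enters a single storage $k$ with factor $1$ or $e_k$, stays within it, and leaves it with factor $1$ or $1/e_k$. It thus contributes $1$, $e_k$, or $1/e_k$ to $g$. Hence (2) contradicts Assumption 4. □

**Lemma 3.4.** *Under Assumptions 1 and 4, $y_{t,j}$ can be free only if $c_{t,j}=0$.*

*Proof.* Let $y_{t,j}$ be free, and let $H$ be the component of $G$ that contains $t$. Swap, between $z$ and $\tilde z$, the values of all free variables that occur in the equations of $H$. By the definition of $G$, none of these variables occurs in an equation outside $H$. In either new point, each equation therefore takes all its values from $z$ or all its values from $\tilde z$. The bounds hold as well, so both new points are feasible.

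By Lemmas 3.2 and 3.3, the only swapped variable that appears in $W$ is $y_{t,j}$. The two new welfare values are thus $W^*\pm c_{t,j}(y_{t,j}-\tilde y_{t,j})$. Neither can exceed $W^*$, so $c_{t,j}=0$. □

This yields the main theorem, which contains Theorem 3.11 of Grübel et al. (2020).

**Theorem 3.5.** *Let Assumptions 1 and 4 hold. In addition, let Assumption 3 hold or let all costs $c_{t,j}$ be nonzero. Then all solutions of Problem (1), and hence all equilibria, have the same demands $d^*$, the same generations $y^*$, and the same net discharge $\sum_{k\in K}(s^{\mathrm d}_{t,k}-s^{\mathrm c}_{t,k})$ in each period $t\in T$.*

*Proof.* By Lemmas 3.2 and 3.4, any two solutions agree in all demands and in every $y_{t,j}$ with $c_{t,j}\ne0$. If $c_{t,j}=0$, take the prices $\pi$ from Assumption 3. Since $\pi_t>c_{t,j}$, Lemma 2.1 gives $y_{t,j}=\bar y_j$ in every solution. The net discharges are then determined by (1b). □

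The result for a single storage (Grübel et al. 2020, Corollary 3.12) follows too, again without Assumptions 2 and 5.

**Corollary 3.6.** *If Assumptions 1, 3, and 4 hold and $K=\{k\}$, then Problem (1) has exactly one solution.*

*Proof.* A solution exists by Assumption 3 and Lemma 2.1. Suppose some solution has $s^{\mathrm c}_{t,k},s^{\mathrm d}_{t,k}>0$. For small $\varepsilon>0$, lower these variables by $\varepsilon$ and $e_k\varepsilon$, respectively. This preserves (1c) and (1d) and raises the operator's payoff by $\pi_t(1-e_k)\varepsilon>0$, contrary to Lemma 2.1. Thus $s^{\mathrm d}_{t,k}$ and $s^{\mathrm c}_{t,k}$ are the positive and negative parts of the net discharge, which is unique by Theorem 3.5. Finally, (1c) determines $\ell$. □

The graph also explains the multiplicity that can arise when Assumption 4 fails.

**Example 3.7.** Example 3.5 of Grübel et al. (2020) has four periods, one producer with $c_0=2$ and $c_3=6.25$, and two storages with $e_1=0.8$ and $e_2=0.4$. For the first two solutions listed there, the edges of $G$ form the single path

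$$0,\ (0,1),\ (1,1),\ (2,1),\ 2,\ (2,2),\ (3,2),\ 3.$$

It joins the two free generation variables $y_0$ and $y_3$ and has $g=e_1e_2=0.32$. Equation (2) is the tie $2=0.32\cdot6.25$ on which that example is built.

## 4. Conclusion

We proved the uniqueness theorem of Grübel et al. (2020) by a midpoint argument, a perturbation along a path, and a swap on a component. Each hypothesis has a single role. Strictly decreasing inverse demand fixes the demands. The condition on costs and efficiencies excludes paths between two free generation variables. Positive prices fix the output of a producer with zero cost. The assumptions on total demand and on the initial and final states of charge are unnecessary.

The argument depends on every variable occurring in at most two equations. This property is generally lost under DC power flow constraints, and we make no claim about such models.
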